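# The Complexity of Geometric Losses over Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric softmax of Mensch, Blondel and Peyré turns a cost between classes into a convex loss, and was proposed for very large class spaces. We determine its complexity on binary sequences of length $n$, with the Hamming cost and scores given by a trellis. In this setting the logistic loss takes linear time. The geometric loss can be approximated within $\eta n$ in polynomial time for every fixed $\eta>0$. Approximating it within $n^{1-\delta}$ is PSPACE-complete. Computing $n^{\delta}$ of its bits is EXP-complete, which gives an unconditional superpolynomial lower bound. Even the first bit of a prediction is PSPACE-hard to estimate. The proofs show that the Hamming kernel, although positive definite, can simulate singular kernels that encode interactive proofs.

## 1 Introduction

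In sequence prediction, the number of classes is exponential in the length of the output. The logistic loss remains usable because dynamic programming computes the log-sum-exp of a chain-structured score. The same holds for the usual cost-augmented losses when the cost is the Hamming distance.

Mensch, Blondel and Peyré (2019) derived from entropic optimal transport a cost-aware loss, the *g-logistic loss*, and a matching link function, the *g-softmax*. The loss is convex and consistent, and it is defined on very large or infinite class spaces. For classes that cannot be enumerated, they suggest a Frank–Wolfe scheme and indicate that it can be refined to converge geometrically. This raises the question of whether the g-softmax has a counterpart of the forward–backward algorithm.

We prove that it has none, and we identify the accuracy that remains achievable. The lower bounds hold for every fixed multiple of the Hamming cost. The optimization problem involved is strictly convex, and the scores are easy both to maximize and to normalize.

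**Organization and contributions.**

- We recall geometric losses and trellis scores, and review earlier complexity results (§2).
- We show that evaluating the loss is polynomial, PSPACE-complete or EXP-complete according to the accuracy required (§3). The main new tool is a simulation of singular kernels inside the Hamming cube.
- We extend the lower bounds to predictions and gradients, to costs whose scale varies with $n$, and to linear-chain models with ordinal labels (§4).

All proofs are in Appendix A.

**Notation.** We write $[R]=\{1,\dots,R\}$, $d_H$ for the Hamming distance, and $1_U$ for the indicator of a set $U$. A *kernel* is a symmetric positive semidefinite matrix with nonnegative entries and positive diagonal. We set $\|\mu\|_K^2=\langle\mu,K\mu\rangle$. Between matrices, $\le$ is the entrywise order and $\preceq$ the semidefinite order. Products and powers of vectors are entrywise.

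## 2 Background

### 2.1 Geometric losses

Let $C$ be a symmetric cost on a finite set $\mathcal Y$, with zero diagonal and with $K=e^{-C/2}$ positive definite. Let $\Omega$ be the Sinkhorn negentropy (Feydy et al., 2019). Mensch et al. (2019, Proposition 2) show that its conjugate is

$$
\text{g-LSE}(f)=-\log\min_{\alpha}\sum_{y,y'}\alpha(y)\alpha(y')\,e^{-(f(y)+f(y')+C(y,y'))/2},\tag{1}
$$

where $\alpha$ ranges over probability vectors. The minimizer is $\text{g-softmax}(f)=\nabla\,\text{g-LSE}(f)$. We may take (1) as a definition.

The g-logistic loss of a score $f$ at a label $y$ is $\text{g-LSE}(f)-f(y)$. Evaluating the loss is therefore equivalent to evaluating (1).

### 2.2 Trellis scores

Unless stated otherwise, $\mathcal Y=\{0,1\}^n$ and $C=c\,d_H$ with $c>0$. On the cube, this is also a squared Euclidean cost. The kernel is

$$K(y,y')=\rho^{\,d_H(y,y')},\qquad \rho=e^{-c/2}.$$

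A *trellis* has layers of states $V_0,\dots,V_n$, where $V_0$ and $V_n$ are singletons. Each state of $V_{t-1}$ has two edges into $V_t$, labelled $0$ and $1$, with rational weights in $[-1,1]$. A word $y$ selects a path, and its score $f(y)$ is the total weight of that path. We write $W=\max_t|V_t|$ for the width and $N$ for the bit size of the trellis.

Both $\max f$ and $\mathrm{LSE}(f)=\log\sum_ye^{f(y)}$ take $O(nW)$ arithmetic operations. So do the conditional random field loss (Lafferty et al., 2001) and the cost-augmented hinge and logistic losses (Tsochantaridis et al., 2005; Gimpel and Smith, 2010). The SparseMAP loss (Niculae et al., 2018) is a convex quadratic program of polynomial size.

### 2.3 Earlier complexity results

For $f=0$, (1) is the logarithm of the maximum diversity. Computing it is NP-hard for general similarity matrices (Motzkin and Straus, 1965; Leinster and Meckes, 2016). That reduction uses indefinite matrices and does not apply to convex geometric losses. Known hard cases of structured training come from output sets over which optimization is itself hard (Gärtner and Vembu, 2009). Unregularized transport from a product measure is #P-hard (Taşkesen et al., 2023).

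Closest in purpose, Mensch and Blondel (2018) show that Shannon entropy is the only separable regularizer whose smoothed maximum is computed exactly by the Bellman recursion. That result concerns one algorithm. We know of no earlier complexity lower bound for (1) with a positive definite kernel.

We use known connections between proof systems and exponentially large linear programs. These include games against nature (Papadimitriou, 1985), the protocol for PSPACE of Shamir (1992) and Shen (1992), and verifiers with little memory (Fortnow and Lund, 1993). We also use no-signaling proofs for EXP (Kalai, Raz and Rothblum, 2014), which Kalai, Raz and Regev (2016) applied to linear programming. Those reductions design their own constraint matrices. Here the matrix is the Hamming kernel, and we may only choose the score.

## 3 Complexity of the geometric log-sum-exp

### 3.1 Three regimes of accuracy

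Computing g-LSE *with error* $\Delta(n)$ means returning a number within $\Delta(n)$ of $\text{g-LSE}(f)$, given the trellis. The task is *hard* for a class if every language of the class reduces in polynomial time to comparing one such number with a threshold. It is *complete* if it can also be solved within the resources of the class.

**Theorem 1 (Complexity of g-LSE).** *Fix a rational $c>0$ and $\delta,\eta\in(0,1)$. Computing g-LSE on trellis scores with error $\Delta(n)$ is*

1. *solvable in time $(2W)^{O(1/\eta)}\,\mathrm{poly}(N)$ if $\Delta(n)=\eta n$;*
2. *PSPACE-complete if $n^{-1/\delta}\le\Delta(n)\le n^{1-\delta}$;*
3. *EXP-complete if $2^{-n^{1/\delta}}\le\Delta(n)\le2^{-n^{\delta}}$.*

*In the third case there is $a>0$ such that no deterministic algorithm runs in time $O(2^{N^{a}})$.*

The three cases follow from Propositions 1 and 2 below. The last sentence follows from EXP-hardness and the time hierarchy theorem, so it needs no complexity assumption.

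In particular, no method with polynomial-time iterations contracts the error by a factor $1-1/\mathrm{poly}(N)$ at each step. An oracle for the linear minimization step of Frank–Wolfe is also unlikely to help. An NP oracle can perform that step, so reaching error $n^{1-\delta}$ in polynomial time with such an oracle would give $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.

### 3.2 A least-squares formulation

For a kernel $K$ and a vector $w\ge0$, define

$$Z(K,w)=\max_{\mu\ge0}\ 2\langle\mu,w\rangle-\|\mu\|_K^2 .$$

Take $w=e^{f/2}$, substitute $\alpha\propto\mu w$ in (1), and optimize the scale of $\mu$. This gives

$$\text{g-LSE}(f)=\log Z(K,w),\qquad \text{g-softmax}(f)=\mu w/Z(K,w),$$

where $\mu$ is the maximizer. Zeros of $w$ correspond to scores equal to $-\infty$.

**Lemma 1 (Calculus of $Z$).**

1. *$Z(DKD,Dw)=Z(K,w)$ for positive diagonal $D$, and $Z(aK,bw)=b^2Z(K,w)/a$ for $a,b>0$. Moreover $Z$ is nondecreasing in $w$, and nonincreasing in $K$ for both orders $\le$ and $\preceq$.*
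2. *$Z(K\otimes K',w\otimes w')=Z(K,w)\,Z(K',w')$.*
3. *A maximizer $\mu$ satisfies $\langle\mu,w1_U\rangle\le Z(K,w1_U)$ for every set $U$. Hence $Z(K,w)\le\sum_iZ(K,w1_{U_i})$ for every partition $(U_i)$.*
4. *Suppose $K(y,y')=\langle v_y,v_{y'}\rangle$ and $w(y)=\langle v_y,g\rangle1_U(y)\ge0$. Then*
$$Z(K,w)=\|g\|^2-\mathrm{dist}\big(g,\mathrm{cone}\{v_y:y\in U\}\big)^2 .$$
5. *Let $(S_a)$ be disjoint nonempty sets with uniform laws $u_a$. Suppose that $Ku_b$ is constant on $S_a$, with value $\bar K(a,b)$, for all $a,b$. Then $Z(K,\sum_a\bar w(a)1_{S_a})=Z(\bar K,\bar w)$ for all $\bar w\ge0$.*

These properties are elementary. The last is the usual reduction by an equitable partition.

**The role of sparsity.** If the g-softmax has full support, then $Z=\langle w,K^{-1}w\rangle$. Since $K^{-1}$ is a tensor power, a forward pass over pairs of states computes this number in $O(nW^2)$ operations. The hardness therefore comes from the constraint $\mu\ge0$, which is also what makes predictions sparse.

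### 3.3 Simulating singular kernels

A *gadget* is a family of classes $S_a$ of binary words, all of the same length, that satisfies Lemma 1(5) for the Hamming kernel. We also require that a layered automaton of constant width can identify the class of a word, or detect that it has none. A gadget *realizes* any rescaling $D\bar KD$ of its quotient kernel. Concatenating gadgets realizes the tensor product.

In the next two lemmas, constants depend only on a compact subinterval of $(0,1)$ containing $\rho$. The first uses the familiar device of hiding a bit in a parity.

**Lemma 2 (Weak bit).** *For $0<\eta\le1/2$, a gadget of length $O(\log1/\eta)$ realizes*

$$\begin{pmatrix}1&1\\1&1+\epsilon\end{pmatrix}\qquad\text{with }\ \eta^{O(1)}\le\epsilon\le\eta .$$

Thus $R$ weak bits realize the kernel $(1+\epsilon)^{|A\cap A'|}$ on subsets of $[R]$.

The second gadget represents a coin whose value may be left unspecified. On $\{0,1\}$ with the uniform law, let $\psi_0=2\cdot1_{\{0\}}$, $\psi_1=2\cdot1_{\{1\}}$ and $\psi_*=1$. We want to realize the Gram matrix of these functions. No three words can do so. Indeed $\psi_0$ and $\psi_1$ are orthogonal and both correlate strongly with $\psi_*$, whereas words satisfy $K(y,y'')\ge K(y,y')K(y',y'')$. Classes of words escape this inequality.

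**Lemma 3 (Wildcard).** *For $0<\eta\le1/2$, a gadget of length $\eta^{-O(1)}$ realizes on $\{0,1,*\}$ the kernel*

$$\Gamma=\begin{pmatrix}1+\lambda&1-\lambda&1\\1-\lambda&1+\lambda&1\\1&1&1+\zeta\end{pmatrix},\qquad1-\eta\le\lambda\le1,\quad0\le\zeta\le\eta .$$

The Gram matrix of $(\psi_0,\psi_1,\psi_*)$ is the case $\lambda=1$, $\zeta=0$. The three classes are the even vertices, the odd vertices and the edge midpoints of a hypercube with long edges. Its dimension is small enough that distinct vertices barely interact. It is also large enough that the energy of the midpoints comes mostly from pairs of edges sharing an endpoint.

### 3.4 Encoding proofs as scores

Let $z$ be uniform on $\{0,1\}^m$. A *pattern* consists of a set $I\subset[m]$ and a subcube $Q$ obtained by fixing some of the coordinates in $I$. A function $x:\{0,1\}^m\to\mathbb R_+$ is *admissible* for the pattern if it depends only on $z_I$ and vanishes outside $Q$.

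A string $\sigma\in\{0,1,*\}^m$ *fits* the pattern if its stars are exactly the positions outside $I$ and it agrees with the values fixed by $Q$. The admissible functions are the nonnegative combinations of the products $\psi_\sigma(z)=\prod_j\psi_{\sigma_j}(z_j)$ over fitting $\sigma$.

A *subcube system* consists of positive integers $b_1,\dots,b_R$ written in unary, a family $\mathcal A$ of nonempty subsets of $[R]$, and one pattern for each $A\in\mathcal A$. Its residual is

$$\mathrm{res}=\min_{(x_A)\text{ admissible}}\ \sum_{i=1}^R\mathbb E\Big(\sum_{A\ni i}x_A(z)-b_i\Big)^2 .$$

**Lemma 4 (Hard systems).** *Let $\mathcal L$ be in PSPACE, respectively EXP. An input of length $s$ can be mapped in polynomial time to a subcube system with $\mathrm{res}=0$ if the input is in $\mathcal L$, and $\mathrm{res}\ge\gamma$ otherwise. Here $\gamma=1/\mathrm{poly}(s)$, respectively $\gamma=2^{-\mathrm{poly}(s)}$.*

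This lemma recasts the proof systems cited in §2.3. Patterns express that a prover cannot see certain coins or questions.

The gadgets turn such systems into scores. To state the result, let

$$F(f)=\text{g-LSE}(f)-\text{g-LSE}(0)=\text{g-LSE}(f)-n\log\tfrac{2}{1+\rho}.$$

**Proposition 1 (Gap reduction).** *Let $\delta\in(0,1)$ and let $\mathcal L$ be in PSPACE, respectively EXP. Put $\kappa_n=2n^{1-\delta}$, respectively $\kappa_n=2\cdot2^{-n^\delta}$. There is a polynomial $p$ with the following property. From an input of length $s$ and any $n\ge p(s)$, one can compute in time $\mathrm{poly}(n)$ a trellis score $f$ on $\{0,1\}^n$ and a rational $\vartheta\in[-n,n]$ such that*

$$F(f)\ge\vartheta+\kappa_n\ \text{ if the input is in }\mathcal L,\qquad F(f)\le\vartheta-\kappa_n\ \text{ otherwise.}$$

*The construction is uniform for $\rho$ in a compact subinterval of $(0,1)$, given access to its digits.*

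For PSPACE, each coin is a wildcard. The wildcard is only polynomially accurate, so the EXP reduction uses weak bits throughout. It cancels their dominant constant component exactly, by giving high scores to auxiliary words.

### 3.5 Computation

For the upper bounds, let $K_f$ be the matrix of the quadratic form in (1). Starting from the uniform law, we run a multiplicative iteration in the style of Arimoto (1976):

$$\alpha_{t+1}\propto\alpha_t\,(K_f\alpha_t)^{-1/2}.\tag{2}$$

**Proposition 2 (Algorithms).** *Fix a rational $c>0$. The best of the first $T$ iterates of (2) gives g-LSE with error $O(n/T)$. Error $\Delta\le1$ can be reached in space $\mathrm{poly}(N,1/\Delta)$, or in time $\mathrm{poly}(2^n,N,1/\Delta)$. Error $\eta n$ can be reached in time $(2W)^{O(1/\eta)}\mathrm{poly}(N)$.*

The space bound simulates a short parallel algorithm recursively, as do Fortnow et al. (2008) and Ito (2010) for linear programs. The last bound runs the Viterbi algorithm over blocks of logarithmic length.

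## 4 Applications

### 4.1 Predictions and gradients

One might hope to train and predict without ever evaluating the loss. The next result shows that these tasks are hard too.

**Proposition 3 (Hardness of the g-softmax).** *Fix a rational $c>0$ and $\delta\in(0,1)$. Given a trellis score $f$, it is PSPACE-hard to decide whether the probability of $\{y_1=1\}$ under $\text{g-softmax}(f)$ is at most $e^{-n^{1-\delta}}$ or at least $1-e^{-n^{1-\delta}}$.*

This probability is the derivative of g-LSE with respect to one edge weight. Approximating the gradient of the loss within $1/3$ is therefore PSPACE-hard. A polynomial-time sampler within total variation $1/3$ would give $\mathrm{BPP}=\mathrm{PSPACE}$.

### 4.2 Rescaling the cost

As $c\to\infty$ the g-LSE tends to the LSE, and as $c\to0$ it tends to the maximum. Both limits are cheap to compute. Along the scalings below, their error exponent cannot be improved in polynomial time unless $\mathrm P=\mathrm{PSPACE}$.

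**Proposition 4 (Optimality of the two limits).** *For every $f$,*

$$0\le\mathrm{LSE}(f)-\text{g-LSE}(f)\le ne^{-c/2},\qquad0\le\text{g-LSE}(f)-\max f\le cn/4 .$$

*Let $a\in(0,1)$ be rational, and let $c=n^{-a}$ or $c=2a\log n$. Then error $n^{1-a}$ is reached in $O(nW)$ operations, while error $n^{1-a-\delta}$ is PSPACE-hard for every $\delta>0$.*

### 4.3 Ordinal sequences

The states of a trellis are not part of the label. With ordinal labels and a quadratic cost, as in the ordinal regression experiments of Mensch et al. (2019), no such states are needed.

**Proposition 5 (Linear chains).** *Fix a rational $c>0$ and $\delta\in(0,1)$. The input is a finite set $\Lambda\subset[0,1]$ of rationals and tables $\phi_t:\Lambda^2\to\mathbb Q$. Let*

$$\mathcal Y=\Lambda^n,\qquad C(y,y')=c\|y-y'\|_2^2,\qquad f(y)=\sum_{t<n}\phi_t(y_t,y_{t+1}).$$

*Computing g-LSE with error $2^{-n^\delta}$ is EXP-hard. With error $n^{1-\delta}$ it is PSPACE-hard, even when $\Lambda$ is a regular grid of size $\mathrm{poly}(n)$.*

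## 5 Conclusion

On sequences, the geometric loss can be computed in polynomial time to any fixed accuracy per position. Gaining a power of $n$ is PSPACE-hard, and high precision provably requires superpolynomial time. These are worst-case results, and they use trellises of polynomial width. They leave open the complexity for constant width, and for first-order chains over a fixed alphabet.

# Appendix

## A Proofs

### A.1 Calculus of $Z$: proof of Lemma 1

The objective is concave. It attains its maximum because $\|\mu\|_K^2\ge\sum_yK(y,y)\mu(y)^2$ for $\mu\ge0$. A vector $\mu\ge0$ is a maximizer if and only if

$$K\mu\ge w,\quad\text{with equality on the support of }\mu.\tag{3}$$

In that case $Z=\langle\mu,w\rangle$. Since $K\mu>0$ on the support of $\mu$, a maximizer vanishes wherever $w$ does. So $Z$ depends only on the restriction of $K$ to the support of $w$.

Part 1 follows from the definition and changes of variables. For part 2, the tensor product of two maximizers satisfies (3).

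For part 3, let $\mu_U=\mu1_U$. By (3), $\langle\mu_U,w\rangle=\langle\mu_U,K\mu\rangle\ge\|\mu_U\|_K^2$. Hence

$$Z(K,w1_U)\ge2\langle\mu_U,w\rangle-\|\mu_U\|_K^2\ge\langle\mu_U,w\rangle .$$

For part 4, restrict to $\mu$ supported on $U$ and complete the square. For part 5, $\bar K(a,b)=\langle u_a,Ku_b\rangle$ is a kernel. If $\bar\mu$ is a maximizer for $(\bar K,\bar w)$, then $\sum_a\bar\mu(a)u_a$ satisfies (3) and has the same value. ∎

We record three consequences for kernels $K=e^{-C/2}$ with unit diagonal.

- **Stability.** Replacing $(f,C)$ by $(f',C')$ changes g-LSE by at most $\|f-f'\|_\infty+\frac12\|C-C'\|_\infty$.
- **Penalties.** For every set $U$,
$$\max_Ue^f\le Z(K,w1_U)\le Z(K,w)\le Z(K,w1_U)+\sum_{y\notin U}e^{f(y)}.\tag{4}$$
- **Concatenation.** $F$ is additive when trellises are concatenated. It is unchanged by inserting *free positions*, on whose bits the score does not depend.

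### A.2 Gadgets: proofs of Lemmas 2 and 3

**Weak bit.** Let $S_0$ and $S_1$ be the even and odd words of length $\ell$, and let $\theta=(1-\rho)/(1+\rho)$. By the binomial theorem, $Ku_b$ is constant on $S_a$, with value

$$\Big(\frac{1+\rho}2\Big)^{\ell}\big(1+(-1)^{a+b}\theta^\ell\big).\tag{5}$$

Rescaling gives the stated matrix with $1+\epsilon=(1+\theta^\ell)^2/(1-\theta^\ell)^2$. Thus $4\theta^\ell\le\epsilon\le4\theta^\ell/(1-\theta)^2$. Take $\ell$ to be a large enough constant multiple of $\lceil\log_21/\eta\rceil$. ∎

**Wildcard.** Consider three types of blocks of length $2\ell$:

$$\mathsf L=\{(00)^\ell\},\qquad\mathsf M=\{01,10\}^\ell,\qquad\mathsf H=\{(11)^\ell\}.$$

Put $\tau=\rho^{2\ell}$, $\beta=((1+\rho^2)/2)^\ell$ and $u=(1+\tau)/2$. These three sets satisfy Lemma 1(5). In the order $\mathsf L,\mathsf M,\mathsf H$, their quotient is

$$\begin{pmatrix}1&\sqrt\tau&\tau\\\sqrt\tau&\beta&\sqrt\tau\\\tau&\sqrt\tau&1\end{pmatrix}.$$

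Now take words made of $h$ such blocks. For $a\in\{0,1\}$, let $S_a$ contain the words with no $\mathsf M$ block and with a number of $\mathsf H$ blocks of parity $a$. Let $S_*$ contain the words with exactly one $\mathsf M$ block. An automaton only needs to store this parity, whether an $\mathsf M$ has occurred, the type of the current block, and the previous bit.

Fix a word in one class and average the kernel over another class. For $a,b\in\{0,1\}$, the result is

$$
\begin{aligned}
\bar K(a,b)&=u^h\big(1+(-1)^{a+b}\lambda\big),\qquad\lambda=\Big(\frac{1-\tau}{1+\tau}\Big)^h,\\
\bar K(a,*)=\bar K(*,a)&=\sqrt\tau\,u^{h-1},\\
\bar K(*,*)&=\tfrac1h\,\beta u^{h-1}+\big(1-\tfrac1h\big)\tau u^{h-2}.
\end{aligned}
$$

The first line is (5) with $\tau$ in place of $\rho$. In the second, the $\mathsf M$ block contributes $\sqrt\tau$, and the other $h-1$ blocks of the random word are independent and uniform on $\{\mathsf L,\mathsf H\}$. The third distinguishes whether the two $\mathsf M$ blocks are at the same position. None of these values depends on the fixed word, so the classes form a gadget.

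Rescale the indices $0,1$ by $u^{-h/2}$ and the index $*$ by $u^{1-h/2}/\sqrt\tau$. This gives $\Gamma$ with $\zeta=(\beta u/\tau-1)/h$. By the AM–GM inequality, $\beta\ge\sqrt\tau$ and $u\ge\sqrt\tau$. Hence $\zeta\ge0$ and $\sqrt\beta/\tau\ge1$.

Choose an integer $h$ between $\sqrt\beta/\tau$ and $3\sqrt\beta/\tau$. Then

$$\zeta\le\sqrt\beta,\qquad1-\lambda\le2\tau h\le6\sqrt\beta .$$

Some $\ell=O(\log1/\eta)$ gives $6\sqrt\beta\le\eta$. The length $2\ell h$ is then $\eta^{-O(1)}$. ∎

### A.3 Hard systems: proof of Lemma 4

#### A.3.1 Signed systems

A *signed system* has unknown functions $x_e$, each with a pattern. Its equations are $\sum_ea_{ie}x_e(z)=b_i$ for all $z$, with $a_{ie}\in\{0,\pm1\}$ and $b_i\in\{0,1\}$. It is *solvable* if it has an admissible solution with values in $[0,1]$. Its *defect* is the infimum of $\sum_i\mathbb E|\sum_ea_{ie}x_e-b_i|$ over all admissible assignments.

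We convert a signed system into a subcube system as follows.

1. Delete unused unknowns and equations $0=0$.
2. Negate each equation that has $b_i=0$ and no negative coefficient.
3. For each $e$, add an unknown $\bar x_e$ with the same set $I$ and no support restriction, and add the equation $x_e+\bar x_e=1$.
4. In the old equations, replace each term $-x_e$ by $\bar x_e-1$.

All coefficients are now $0$ or $1$, and all right-hand sides are positive integers of polynomial size. Distinct unknowns occur in distinct nonempty sets of equations, so we can index them by these sets.

Let $R$ be the number of equations of the new system. A solvable system gives $\mathrm{res}=0$. In general, the error in each old equation is a signed sum of distinct errors in the new ones. By Cauchy–Schwarz, $\mathrm{res}\ge\mathrm{defect}^2/R^3$. It therefore suffices to construct signed systems.

#### A.3.2 Polynomial space

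Take a quantified Boolean formula with $J$ clauses of at most three literals. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by new innermost existential variables, tied to the original by a cycle of implications.

**Arithmetization.** We follow Shen (1992). Write clause $j$ as the polynomial $\varphi_j=1-\prod(1-\text{literal})$, and start from $P_T=\prod_j\varphi_j$. Process the quantifiers from the inside out, linearizing every remaining variable before each elimination. This gives polynomials $P_T,\dots,P_0$, with $T$ polynomial in the size of the formula, such that

$$P_{t-1}=O_t\big(X_{j_t},\,P_t|_{X_{j_t}=0},\,P_t|_{X_{j_t}=1}\big).$$

Here $O_t(x,a,b)$ is $(1-x)a+xb$, $ab$, or $a+b-ab$. Every $P_t$ has degree at most three in each variable, and $P_0$ is the truth value of the formula. We work over a field $\mathbb F$ of characteristic two with $6T\le|\mathbb F|<12T$.

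Let $z=(r_1,\dots,r_T)\in\mathbb F^T$, written in binary. Put $\xi_0=0$, and obtain $\xi_t$ from $\xi_{t-1}$ by overwriting coordinate $j_t$ with $r_t$. Define

$$v_t=P_t(\xi_t)\quad(0\le t\le T),\qquad v_{T+j}=\prod_{j'>j}\varphi_{j'}(\xi_T)\quad(1\le j\le J).$$

Let $\pi_t$ be the univariate polynomial obtained from $P_t$ by fixing all coordinates except $j_t$ to their values in $\xi_{t-1}$. It has degree at most three and depends only on $r_1,\dots,r_{t-1}$.

**The system.** We build a layered graph of polynomial size. A node $(t,v)$, with $v\in\mathbb F$, asserts that $v_t=v$. A node $[t,\pi]$, with $\deg\pi\le3$, asserts that $\pi_t=\pi$. In the first and last layers we keep only the source $(0,1)$ and the sink $(T+J,1)$. There are three kinds of edges.

1. An edge $(t-1,v)\to[t,\pi]$ for each $x\in\mathbb F$ with $O_t(x,\pi(0),\pi(1))=v$. It is open when coordinate $j_t$ of $\xi_{t-1}$ equals $x$. It sees $r_1,\dots,r_{t-1}$.
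2. An edge $[t,\pi]\to(t,\pi(x))$ for each $x\in\mathbb F$. It is open when $r_t=x$. It sees $r_1,\dots,r_t$.
3. An edge $(T+j-1,v)\to(T+j,v')$ for each assignment $x$ of field values to the variables of clause $j$ with $v=\varphi_j(x)v'$. It is open when $\xi_T$ agrees with $x$. It sees all coins.

Delete the edges that are never open. Each coordinate of $\xi_t$ is either zero or a specified coin. So each remaining edge is open on a subcube that fixes only coins it sees, and this defines its pattern.

The unknowns are the flows on the edges. At each node except the sink, we require that outflow minus inflow be $1$ at the source and $0$ elsewhere.

**True formulas.** For each $z$, the true nodes are joined by a unique path of open edges. Whether an edge lies on this path depends only on the coins it sees. The indicators of these events solve the system.

**False formulas.** Take any admissible flow, and let $d(z)$ be the sum of the absolute errors at $z$. The source is false and the sink is true. Summing the equations over false nodes shows that at least $1-d(z)$ flows from false nodes to true nodes.

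An open edge from a false node to a true one must leave a node $[t,\pi]$ with $\pi\ne\pi_t$ and $\pi(r_t)=\pi_t(r_t)$. Call such a node lucky. The total inflow of the lucky nodes is then at least $1-2d(z)$.

The inflow of $[t,\pi]$ depends only on $r_1,\dots,r_{t-1}$. Given these coins, the node is lucky with probability at most $3/|\mathbb F|$. Summing the equations over earlier layers shows that the total inflow of its layer is at most $1+d(z)$. Therefore

$$1-2\,\mathbb Ed\le\frac{3T}{|\mathbb F|}(1+\mathbb Ed)\le\frac{1+\mathbb Ed}2 ,$$

and the defect is at least $1/5$.

#### A.3.3 Exponential time

A strategy for $k$ provers is a conditional law $p(a\mid q)$ of answers $a=(a_1,\dots,a_k)$ given questions $q=(q_1,\dots,q_k)$. It is *no-signaling* if $\sum_{a_i}p(a\mid q)$ does not depend on $q_i$, for each $i$. Equivalently, the joint law of the answers of any set of provers depends only on their own questions. We use the following theorem.

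> **Theorem (Kalai, Raz and Rothblum, 2014).** Every language in EXP has a one-round proof system with polynomially many provers and a probabilistic polynomial-time verifier, with two properties. On inputs in the language, the honest provers are accepted with probability one. On other inputs, every no-signaling strategy is accepted with probability at most $1/2$.

The honest provers do not communicate, so their strategy is no-signaling. We encode questions and answers as bit strings of fixed lengths.

Call $(q,a)$ *bad* if, for some random string, the verifier asks $q$ and rejects $a$. By the Cook–Levin theorem, we can construct a 3-CNF $\varphi(q,a,u)$ that is satisfiable in $u$ exactly for bad pairs. Let $z=(q,a,u)\in\{0,1\}^m$.

**The system.** Introduce an unknown $p$ that depends only on $(q,a)$. For each clause, introduce an unknown supported on the subcube that violates it. Require that $p$ be the sum of these unknowns.

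We also need to sum an unknown $x$ over a coordinate $z_j$. For this, introduce $x^0,x^1,x'$ not depending on $z_j$, and $s^b_+,s^b_-$ supported on $\{z_j\ne b\}$. Impose

$$x^b=x+s^b_+-s^b_-\quad(b=0,1),\qquad x'=x^0+x^1 .$$

These equations force $x'=x|_{z_j=0}+x|_{z_j=1}$. They can be solved in $[0,1]$ whenever this sum is at most one. If they hold pointwise within $e$, the identity holds within $3e$. After iterating over $l$ coordinates, the error is at most $3(2^l-1)e$.

Using this device, require that $\sum_ap=1$, and that $\sum_{a_i}p$ equal an unknown not depending on $q_i$, for each $i$. On inputs in the language, the honest strategy makes the system solvable.

**Soundness.** Take an input outside the language and an admissible assignment with total expected error $d$. Every equation holds pointwise within $e=2^md$. Put $e'=3\cdot2^me$ and assume $e'\le1/2$, since otherwise $d\ge2^{-O(m)}$ already. Then:

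- $p\le e$ on bad pairs;
- $|\sum_ap-1|\le e'$;
- $\sum_{a_i}p$ is within $e'$ of a function not depending on $q_i$.

Write $\mathbb E_{q_i}$ and $\mathbb E_{a_i}$ for uniform averages. The operators $\Pi_i=\mathrm{Id}-(\mathrm{Id}-\mathbb E_{q_i})\mathbb E_{a_i}$ are commuting orthogonal projections, and $\|p-\Pi_ip\|_\infty\le2e'$. So $p'=\Pi_1\cdots\Pi_kp$ is within $2ke'$ of $p$ in $L^2$, and within $e''=2^{m+1}ke'$ of $p$ pointwise.

The function $p'+e''$ is at least $p$ and is fixed by every $\Pi_i$. Its sum over $a$ is therefore independent of $q$, and at least $1/2$. Normalizing it gives a no-signaling strategy that is rejected with probability at most $2^{m+1}(e+2e'')$. This probability must be at least $1/2$, so $d\ge2^{-O(m)}/k$. ∎

### A.4 Gap reduction: proof of Proposition 1

Take the system of Lemma 4, with $\gamma\le1$, and let $B=\sum_ib_i$. We first construct a realizable kernel $\bar K$ and a vector $w$ such that $\log Z(\bar K,w)$ has a gap. We then convert them into a trellis.

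#### A.4.1 Polynomial space

Concatenate $R$ weak bits with $\epsilon\le\gamma/(16B^2R^2)$ and $m$ wildcards with $\eta\le\epsilon\gamma/(32mB^2)$. We can take both parameters inverse polynomial in $s$, so the total length is polynomial. The symbols are pairs $(A,\sigma)$ with $A\subset[R]$ and $\sigma\in\{0,1,*\}^m$. The realized kernel is

$$\bar K\big((A,\sigma),(A',\sigma')\big)=(1+\epsilon)^{|A\cap A'|}\,\Gamma^{\otimes m}(\sigma,\sigma').$$

**The ideal kernel.** Let $K^0$ be the Gram matrix of the vectors

$$v_{A,\sigma}=(1,\sqrt\epsilon\,1_A)\otimes\psi_\sigma\ \in\ \mathbb R^{1+R}\otimes L^2(\{0,1\}^m),$$

and let $g=(B,\sqrt\epsilon\,b)\otimes1$. Call $(A,\sigma)$ *allowed* if $A=\emptyset$, or if $A\in\mathcal A$ and $\sigma$ fits its pattern. Set

$$w(A,\sigma)=\langle v_{A,\sigma},g\rangle=B+\epsilon\sum_{i\in A}b_i$$

on allowed symbols, and $w=0$ elsewhere. By Lemma 1(4), $\|g\|^2-Z(K^0,w)$ is the minimum of

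$$\mathbb E\Big(x_\emptyset+\sum_{A\in\mathcal A}x_A-B\Big)^2+\epsilon\sum_i\mathbb E\Big(\sum_{A\ni i}x_A-b_i\Big)^2$$

over admissible $x_A$ and arbitrary $x_\emptyset\ge0$.

If $\mathrm{res}=0$, a solution satisfies $\sum_Ax_A\le\sum_A|A|x_A=B$, so the minimum is zero. Otherwise the minimum is at least $\epsilon\gamma$. Since $\|g\|^2\le2B^2$, the value $\log Z(K^0,w)$ equals $\log\|g\|^2$ in the first case, and is smaller by at least $\epsilon\gamma/(2B^2)$ in the second.

**The realized kernel.** Let $G_\lambda$ be the matrix $\Gamma$ with $\zeta=0$, and let $K'(A,A')=1+\epsilon|A\cap A'|$. Then $K^0=K'\otimes G_1^{\otimes m}$. We have

$$\lambda G_1\preceq G_\lambda\preceq G_1,\qquad G_\lambda\le\Gamma\le(1+\zeta)G_\lambda .$$

Also $1+\epsilon k\le(1+\epsilon)^k\le(1+\epsilon k)(1+\epsilon^2R^2)$ for integers $0\le k\le R$. With $K^1=K'\otimes G_\lambda^{\otimes m}$, it follows that

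$$\lambda^mK^0\preceq K^1\preceq K^0,\qquad K^1\le\bar K\le(1+\epsilon^2R^2)(1+\zeta)^mK^1 .$$

By Lemma 1(1),

$$|\log Z(\bar K,w)-\log Z(K^0,w)|\le\epsilon^2R^2+2m\eta\le\frac{\epsilon\gamma}{8B^2}.$$

A gap of $\epsilon\gamma/(4B^2)\ge1/\mathrm{poly}(s)$ remains, around an explicit threshold.

#### A.4.2 Exponential time

Concatenate $R+2m$ weak bits, with $\epsilon$ chosen below. A symbol is a tuple $\mathbf A=(A_0,\dots,A_m)$, where $A_0\subset[R]$ and $A_j\subset\{0,1\}$ for $j\ge1$. We identify $\mathbf A$ with the box $A_0\times\dots\times A_m$ in $[R]\times\{0,1\}^m$. The realized kernel is

$$\bar K=\bigotimes_{j=0}^m(\mathbf 1+\epsilon H_j),\qquad H_j(A,A')=\sum_{\emptyset\ne U\subset A\cap A'}\epsilon^{|U|-1},$$

where $\mathbf 1$ is the all-ones matrix.

Let $H=\bigotimes_jH_j$ and $H^0(\mathbf A,\mathbf A')=\prod_j|A_j\cap A_j'|$. The matrix $H^0$ is the Gram matrix of the box indicators $1_{\mathbf A}$ for the counting measure. Each set $U$ contributes a positive semidefinite term to $H_j$, and the singletons contribute $|A\cap A'|$ in total. Moreover $k\le((1+\epsilon)^k-1)/\epsilon\le k(1+\epsilon)^k$. Hence

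$$\bar K\succeq\epsilon^{m+1}H^0,\qquad0\le H-H^0\le R2^m\big((1+\epsilon)^{R+2m}-1\big)\mathbf 1 .\tag{6}$$

**The score.** Let $\mathcal A^+$ consist of $\mathcal A$, the empty set and all singletons, and let $a=|\mathcal A^+|$. We only use symbols with $A_0\in\mathcal A^+$. Such a symbol is *empty* if some $A_j$ is empty. It is *allowed* if it is empty, or if $A_0\in\mathcal A$ and $(A_1,\dots,A_m)$ fits the pattern of $A_0$, reading $\{0,1\}$ as $*$.

Put $X=2^{m+1}B$ and $M=2^maX$. Define a product measure $\nu=\bigotimes_j\nu_j$ as follows.

- Every $\nu_j$ gives mass $M$ to $\emptyset$.
- For $j\ge1$, $\nu_j$ gives mass $1/2$ to each of the three nonempty sets.
- $\nu_0$ gives mass $1/a$ to each set in $\mathcal A^+$ of size at least two. Its masses on singletons are determined by $\sum_A\nu_0(A)1_A=b$. They are at least $1/a$ because $b_i\ge1$.

Then $\sum_{\mathbf A}\nu(\mathbf A)1_{\mathbf A}=b\otimes1$, and $\nu\ge X$ on every empty symbol. Let $w=\bar K\nu$ on allowed symbols and $w=0$ elsewhere. By Lemma 1(4),

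$$Z(\bar K,w)=\|\nu\|_{\bar K}^2-\min_\mu\|\mu-\nu\|_{\bar K}^2 ,$$

where $\mu\ge0$ is supported on allowed symbols. Choose $\epsilon$ with

$$2^{-\mathrm{poly}(s)}\le\epsilon\le\frac{\gamma}{4RX^2(R+2m)},$$

and put $E=\epsilon^{m+1}2^m\gamma$. By Lemma 2, the total length is polynomial.

**The case $\mathrm{res}\ge\gamma$.** For any such $\mu$, the function $\sum\mu(\mathbf A)1_{\mathbf A}$ has the form $(i,z)\mapsto\sum_{A\ni i}x_A(z)$ with admissible $x_A$. By (6),

$$\|\mu-\nu\|_{\bar K}^2\ge\epsilon^{m+1}\|\mu-\nu\|_{H^0}^2\ge E .$$

**The case $\mathrm{res}=0$.** There is $\mu_1\ge0$ on the allowed nonempty symbols with $\sum\mu_1(\mathbf A)1_{\mathbf A}=b\otimes1$. Let $\xi$ be $\mu_1$ minus the restriction of $\nu$ to nonempty symbols. Then $\|\xi\|_{H^0}=0$. Both measures have mass at most $2^mB$, since a nonempty box contains a point. So $\|\xi\|_1\le X$. Define

$$\tilde\xi=\sum_{\mathbf A}\xi(\mathbf A)\bigotimes_{j=0}^m(\delta_{A_j}-\delta_\emptyset).$$

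This signed measure equals $\xi$ on nonempty symbols, and it is at most $X$ in absolute value on each empty symbol. Hence $\mu=\nu+\tilde\xi$ is nonnegative and supported on allowed symbols.

In each factor,

$$\big\langle\delta_A-\delta_\emptyset,\ (\mathbf 1+\epsilon H_j)(\delta_{A'}-\delta_\emptyset)\big\rangle=\epsilon H_j(A,A').$$

Together with (6), this gives

$$\|\mu-\nu\|_{\bar K}^2=\epsilon^{m+1}\langle\xi,(H-H^0)\xi\rangle\le\epsilon^{m+1}2^mRX^2\cdot2(R+2m)\epsilon\le E/2 .$$

The two cases give $Z\le\|\nu\|^2_{\bar K}-E$ and $Z\ge\|\nu\|^2_{\bar K}-E/2$, respectively. Since $2E\le1\le\|\nu\|_{\bar K}^2\le2^{\mathrm{poly}(s)}$, the gap in $\log Z$ is at least $2^{-\mathrm{poly}(s)}$. Both $\bar K\nu$ and $\|\nu\|_{\bar K}^2$ factor over $j$, and each factor is a sum of polynomially many terms. So $w$ and the threshold are explicit.

#### A.4.3 From symbols to a trellis

Let $D$ be the rescaling that realizes $\bar K$. Give the score $2\log(w(a)/D_{aa})$ to each word in the class of a symbol $a$, and $-\infty$ to words in no class. By parts 1 and 5 of Lemma 1, the g-LSE of this score is $\log Z(\bar K,w)$.

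A deterministic layered automaton of polynomial width computes the score. While reading the first $R$ weak bits, it follows the prefix tree of $\mathcal A\cup\{\emptyset\}$ or of $\mathcal A^+$. It then keeps the set it has read. It also stores the state of the current gadget, whether the pattern has been violated, and whether an empty set has occurred.

On allowed symbols, both $w$ and $D$ are products of one factor for the initial set and one factor for each coin. The automaton emits twice the logarithm of each factor of $w/D$ as soon as that factor is known. It emits $-\infty$ when it finds that the word is not allowed. The finite weights and the threshold have polynomial magnitude, and they can be computed to polynomially many bits in polynomial time.

Three changes turn this automaton into a trellis.

1. Replace $-\infty$ by $-P$, for a large enough polynomial $P$. By (4), this changes g-LSE by less than a tenth of the gap.
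2. Round the weights to rationals. By stability, polynomially many bits keep the change below a tenth of the gap.
3. After each position, insert polynomially many free positions, and spread the weight of the preceding edge evenly over them. This at most doubles the width, brings the weights into $[-1,1]$, and preserves $F$.

We obtain a trellis of length $n_0=\mathrm{poly}(s)$ and a rational threshold $\vartheta_0$, such that $F$ lies on the correct side of $\vartheta_0$ with margin $\kappa$. Here $\kappa\ge1/\mathrm{poly}(s)$ for PSPACE and $\kappa\ge2^{-\mathrm{poly}(s)}$ for EXP. Inserting enough free positions ensures $|\vartheta_0|\le n_0$.

For PSPACE, concatenate $\lfloor n/n_0\rfloor$ copies and pad with free positions. The threshold and the margin are both multiplied by $\lfloor n/n_0\rfloor$. The margin exceeds $2n^{1-\delta}$ once $n$ is a large enough polynomial in $s$.

For EXP, only pad. The margin exceeds $2\cdot2^{-n^\delta}$ once $n$ is a large enough polynomial in $s$.

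All size bounds depend on $\rho$ only through the compact interval. ∎

### A.5 Algorithms: proof of Proposition 2

**Convergence.** Let $\alpha^\star$ be the minimizer in (1). Put $\Phi(\alpha)=\langle\alpha,K_f\alpha\rangle$ and $e_t=\log\Phi(\alpha_t)-\log\Phi(\alpha^\star)\ge0$. Let $s_t$ be the total mass of $\alpha_t(K_f\alpha_t)^{-1/2}$. The AM–GM inequality gives

$$\Phi\big(\alpha_t(K_f\alpha_t)^{-1/2}\big)\le\sum_{y,y'}\frac{\alpha_t(y)\alpha_t(y')K_f(y,y')}{(K_f\alpha_t)(y)}=1,$$

so $\Phi(\alpha_{t+1})\le s_t^{-2}$. By Jensen's inequality and Cauchy–Schwarz for $K_f$,

$$
\begin{aligned}
\mathrm{KL}(\alpha^\star|\alpha_t)-\mathrm{KL}(\alpha^\star|\alpha_{t+1})
&=-\tfrac12\langle\alpha^\star,\log K_f\alpha_t\rangle-\log s_t\\
&\ge-\tfrac14\log\Phi(\alpha^\star)-\tfrac14\log\Phi(\alpha_t)+\tfrac12\log\Phi(\alpha_{t+1})\\
&=\tfrac12e_{t+1}-\tfrac14e_t .
\end{aligned}
$$

Summing gives $\sum_{t=1}^Te_t\le4n\log2+e_0$. The logarithms of the entries of $K_f$ are $O(n)$, so $e_0=O(n)$. This proves the rate. The same proof applies on any nonempty subset of the cube.

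**Space and time.** As a map on $\log\alpha$, one step of (2) is $3$-Lipschitz in the uniform norm. It changes each coordinate by $O(n)$. So $T=O(n/\Delta)$ steps need numbers of only $\mathrm{poly}(N,T)$ bits.

One coordinate of $\log\alpha_t$ is obtained by looping over the cube and recomputing coordinates of $\log\alpha_{t-1}$ when needed. This recursion has depth $T$ and uses space $\mathrm{poly}(N,T)$. Storing the vectors instead takes time $\mathrm{poly}(2^n,N,T)$.

**Linear error.** Cut the positions into blocks of length $L=\lceil2\eta^{-1}\log(2W)\rceil$, the last one possibly shorter. Partition the words according to the sequence $\mathbf v$ of states they visit at block boundaries. There are at most $W^{n/L}$ parts $U_{\mathbf v}$.

Each part is a product set on which the score is additive over blocks. By Lemma 1(2), $Z(K,w1_{U_{\mathbf v}})=\prod_jZ_j(v_{j-1},v_j)$. Here $Z_j(v,v')$ is the value of $Z$ for the words of block $j$ that lead from $v$ to $v'$, and is zero if there are none. By parts 1 and 3 of Lemma 1,

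$$0\le\text{g-LSE}(f)-\max_{\mathbf v}\sum_j\log Z_j(v_{j-1},v_j)\le\frac nL\log W\le\frac{\eta n}2 .$$

Compute each finite $\log Z_j(v,v')$ within $\eta/2$ using (2), in time $2^{O(L)}\mathrm{poly}(N)$. The Viterbi algorithm then computes the maximum within $\eta n/2$. ∎

### A.6 Applications: proofs of Propositions 3, 4 and 5

#### A.6.1 Proof of Proposition 3

Take $f$ and $\vartheta$ from the PSPACE case of Proposition 1. On words of length $n+1$, define $f'(1,y)=f(y)$ and $f'(0,y)=\vartheta$. This is a trellis score because $|\vartheta|\le n$.

Let $Z_b$ be the value of $Z$ restricted to the words with first bit $b$. Then $Z_1/Z_0=e^{F(f)-\vartheta}$. By parts 1 and 3 of Lemma 1, the g-softmax gives the first bit the value $b$ with probability at most $Z_b/Z_{1-b}$. The wrong answer therefore has probability at most $e^{-2n^{1-\delta}}\le e^{-(n+1)^{1-\delta}}$. ∎

#### A.6.2 Proof of Proposition 4

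Lemma 1 gives $\max f\le\text{g-LSE}(f)\le\mathrm{LSE}(f)$. The largest eigenvalue of $K$ is $(1+\rho)^n$. Testing with $\mu=w/(1+\rho)^n$ therefore gives $Z\ge\|w\|_2^2/(1+\rho)^n$, which proves the first bound. By monotonicity,

$$\text{g-LSE}(f)\le\max f+n\log\tfrac2{1+\rho}\le\max f+cn/4 ,$$

since $(1+\rho)/2\ge\sqrt\rho$.

For hardness we may assume $\delta<1$. Put $\ell=\lceil n^a\rceil$ and $n'=\lfloor n/(2\ell)\rfloor$. We use the first $\ell n'$ positions to simulate $n'$ bits, and leave the remaining positions free.

- If $c=2a\log n$, represent a bit by the parity of a block of length $\ell$. By (5), the quotient is an explicit multiple of the Hamming kernel with parameter $\rho'=(1-\theta^\ell)/(1+\theta^\ell)$. This parameter tends to $\tanh1$.
- If $c=n^{-a}$, represent a bit by $0^\ell$ or $1^\ell$. The parameter is $\rho'=\rho^\ell$, which tends to $e^{-1/2}$. Words with a nonconstant block collect weight $-1$ at each of the at least $n/2$ free positions.

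Apply Proposition 1 with length $n'$ and parameter $\rho'$, emitting each weight at the end of its block. In the second case, factor out the free positions. By Lemma 1(3) and the bound above, the penalized words add at most $e^{n'-n/2+cn/4}$ to $Z$, while $Z\ge e^{-n'}$. They change g-LSE by $o(1)$.

In both cases, g-LSE equals that of the simulated instance up to an explicit constant and $o(1)$. The margin is of order $n^{(1-a)(1-\delta)}$, which exceeds $n^{1-a-\delta}$ for large $n$. ∎

#### A.6.3 Proof of Proposition 5

Take a trellis from Proposition 1, number the states of each layer from $0$ to $W-1$, and let $q>2W$ be an integer. Represent the edge that leaves state $v$ by the label $v/q$ if it reads $0$, and by $1-v/q$ if it reads $1$.

Whether consecutive labels represent consecutive edges is a pairwise condition. Let the tables $\phi_t$ carry the edge weights, and assign $-P$ to every pair that violates this condition. The unpenalized label sequences are in bijection with binary words, and they have the same scores.

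Under this bijection, costs differ from $c\,d_H$ by at most $4cnW/q$. By stability and (4), the two values of g-LSE differ by at most

$$\frac{2cnW}q+|\Lambda|^ne^{2n-P}.$$

For PSPACE, take $\Lambda=\{0,1/q,\dots,1\}$, with $q$ and $P$ polynomial and large enough that this bound is below $1$. For EXP, let $\Lambda$ contain only the $2W$ labels used. Take $q$ of polynomial bit length and $P$ polynomial, so that the bound is below $2^{-n^\delta}$. In each case, the remaining margin from Proposition 1 exceeds the permitted error. ∎
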